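\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Limits of computable convergence radii for \\ inexact Newton methods under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence radius obtained from a majorant condition may be far smaller than the true radius of a given system. We prove that no algorithm can close this gap. Fix a majorant function that is a power series with a positive quadratic coefficient and non-negative higher coefficients. Let $\rho$ be the radius it gives for vanishing residuals, assumed to lie inside its domain, and let $\bar\rho>\rho$. For polynomial systems with rational coefficients that satisfy the majorant condition in the $1$-norm, in a suitable fixed number of unknowns, it is undecidable whether the convergence radius is at most $\bar\rho$ or at least $M$, however large $M$ is. This holds for Newton's method and, for each $\vartheta<1$, for the unpreconditioned inexact Newton method with $\theta_k\cond (F'(x_k))\leq\vartheta$. The Lipschitz and Smale conditions are special cases; for them the result holds in every $q$-norm if $\rho$ is replaced by a larger explicit constant. For the affine invariant residual control we show that the forcing term needed to retain a large radius has no computable positive lower bound.\\

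\noindent
{\textsc AMSC: 65H10, 49M15, 03D35.}
\end{abstract}

\section{Introduction}\label{sec:int}
Let $F:\R^n\to\R^n$ be continuously differentiable, with $F(0)=0$ and $F'(0)$ invertible. The inexact Newton method of Dembo, Eisenstat and Steihaug \cite{DES} for the equation $F(x)=0$ is the iteration
\begin{equation}\label{eq:it}
x_{k+1}=x_k+S_k,\qquad F'(x_k)S_k=-F(x_k)+r_k,\qquad k=0,1,\ldots .
\end{equation}
Following Morini \cite{Mo}, we control the residuals by means of invertible matrices $P_k$, forcing terms $\theta_k\geq 0$ and a tolerance $\vartheta\in[0,1)$:
\begin{equation}\label{eq:res}
\|P_kr_k\|\leq\theta_k\|P_kF(x_k)\|,\qquad \theta_k\cond(P_kF'(x_k))\leq\vartheta .
\end{equation}
The value $\vartheta=0$ gives Newton's method. The choice $P_k=I$ gives the unpreconditioned method, and $P_k=F'(x_k)^{-1}$ gives the affine invariant control of Ypma \cite{Yp}.

Ferreira and Gon\c calves \cite{FG} analysed a class of methods containing \eqref{eq:it}--\eqref{eq:res} under the majorant condition
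\begin{equation}\label{eq:maj}
\|F'(0)^{-1}[F'(x)-F'(\tau x)]\|\leq f'(\|x\|)-f'(\tau\|x\|),\qquad \|x\|<R,\quad \tau\in[0,1].
\end{equation}
Here $f:[0,R)\to\R$ is continuously differentiable, $f(0)=0$, $f'(0)=-1$, and $f'$ is convex and strictly increasing. By \cite[Theorem 4]{FG}, every sequence \eqref{eq:it}--\eqref{eq:res} is well defined and converges to $0$ when $\|x_0\|$ is less than
\begin{equation}\label{eq:rho}
\rho(\vartheta):=\sup\{t\in(0,R):\ f'(t)<0,\ (1+\vartheta)f(t)/(tf'(t))<2\}>0.
\end{equation}
The radius $\rho(0)$ is optimal for the class of all operators satisfying \eqref{eq:maj}; see \cite{TW} for the Lipschitz case and \cite{Wa,Fe} in general. This optimality rests on one extremal function, and a particular operator may have a much larger radius. Remark~3 of \cite{FG} draws attention to the difficulty of obtaining the constants for a particular operator. It is natural to hope that, with the coefficients of a polynomial system in hand and unlimited computing time, one could replace \eqref{eq:rho} by an estimate comparable to the true radius of that system.

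The purpose of this paper is to show that this is impossible. From an instance of the halting problem we construct a polynomial system satisfying \eqref{eq:maj} in the $1$-norm. If the computation does not halt, Newton's method diverges from a point whose norm is as close to $\rho(0)$ as we wish. If it halts, the unpreconditioned method converges from \emph{every} point of a prescribed large ball, for \emph{every} admissible choice of residuals. Hence any algorithm that always returns a valid radius must return essentially no more than $\rho(0)$ on some systems whose true radius is arbitrarily large.

Several negative results on basins of attraction are known. Blum, Shub and Smale \cite{BSS} showed that the set of good starting points of Newton's method can be undecidable in their model of exact real arithmetic; this concerns exact membership and does not preclude approximation of the radius. In the Turing model, stability is undecidable for saturated linear systems \cite{BBKT} and for polynomial vector fields \cite{Ko}. The closest work known to us is that of Gra\c ca and Zhong \cite{GZ}, who constructed a transcendental analytic map with a hyperbolic sink whose basin is not computable. Their argument follows the orbits that start near encoded configurations. Here the map must be the Newton map of a polynomial system, the residuals are chosen adversarially, and all orbits from a ball must be controlled. We borrow three ideas: passing a configuration back and forth between two registers \cite{Br}, making the simulation tolerant to errors \cite{GCB,GZ}, and reading piecewise linear dynamics in the exponents of a subtraction-free rational map, as in ultradiscretization \cite{TTMS}.

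Section~\ref{sec:not} fixes notation and recalls two known facts. Section~\ref{sec:main} states the main theorem. Its ingredients are prepared in Sections~\ref{sec:maj}--\ref{sec:rel} and its proof is completed in Section~\ref{sec:proof}. Section~\ref{sec:sp} treats the Lipschitz condition, Smale's condition and the affine invariant residual control. Section~\ref{sec:fin} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
Throughout, $\|\cdot\|$ is a $q$-norm with $1\leq q\leq\infty$, and $|\cdot|$ is the maximum norm. The same symbols denote the induced norms of linear and multilinear maps, and $\cond(W)=\|W\|\|W^{-1}\|$. In $\R^n$ we have $|x|\leq\|x\|\leq\|x\|_1\leq n|x|$. For an $n\times n$ matrix, $\|W\|$ is at least $|W|/n$ and at least the modulus of each entry. Open and closed balls for $\|\cdot\|$ are written $B(0,t)$ and $B[0,t]$.

Let $\mathcal P_n$ be the set of polynomial maps $F:\R^n\to\R^n$ with rational coefficients such that $F(0)=0$ and $F'(0)$ is invertible. The \emph{convergence radius} $\Rad(F,\vartheta)$ is the supremum of the numbers $t$ with the following property: for all $x_0\in B(0,t)$ and all residuals satisfying \eqref{eq:res} with $P_k=I$, every $F'(x_k)$ is invertible and $x_k\to0$. We write $\Rad_a(F,\vartheta)$ for the corresponding radius with $P_k=F'(x_k)^{-1}$.

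A \emph{machine} with $m$ counters assigns to each $\mathcal I\subseteq\{1,\dots,m\}$ a vector $\delta(\mathcal I)\in\{-1,0,1\}^m$, with $\delta_i(\mathcal I)\geq0$ for $i\notin \mathcal I$. For $v\in\mathbb N^m$, where $0\in\mathbb N$, its computation and its halting time are
$$
v^0=v,\qquad v^{k+1}=v^k+\delta(\{i:v_i^k\geq1\}),\qquad H(v):=\inf\{k: v^k_m\geq1\}.
$$
\begin{lemma}[Minsky]\label{lem:minsky}
There is a machine for which $\{v:H(v)<\infty\}$ is undecidable.
\end{lemma}
\begin{proof}
Some register program with increments, decrements and zero tests has an undecidable halting set \cite[Chapters 11 and 14]{Mi}. Add one counter for each instruction, equal to $1$ when that instruction is current and to $0$ otherwise, and let counter $m$ belong to the halting instruction. The change made in one step then depends only on which counters are non-zero. Put $\delta(\mathcal I)=0$ for the remaining sets $\mathcal I$.
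\end{proof}
We fix such a machine for the whole paper.
\begin{lemma}\label{lem:cauchy}
Let $E:\R^n\to\R^n$ be a polynomial map with $\|E(x)\|_1\leq\epsilon$ for all $x\in\mathbb C^n$ such that $|x|\leq3R_1$. Then $\|E^{(j)}(0)\|/j!\leq\epsilon R_1^{-j}$ for all $j\geq1$.
\end{lemma}
\begin{proof}
By Cauchy's estimate, the homogeneous part of degree $j$ satisfies $\|E_j(x)\|\leq\epsilon(\|x\|/(3R_1))^j$. Passing to the symmetric multilinear map by polarization costs a factor of at most $j^j/j!\leq3^j$.
\end{proof}

\section{Undecidability of the convergence radius}\label{sec:main}
We now state the main result. It reduces the halting problem to the question of whether the majorant radius of a polynomial system is nearly exact or very pessimistic.
\begin{theorem}\label{th:main}
Let $0<R<\infty$ and let $f(t)=-t+\sum_{j\geq2}f_jt^j$ converge on $[0,R)$, with $f_2>0$ and all $f_j\geq0$. Assume one of the following:
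\begin{itemize}
\item[{\bf h1)}] $\|\cdot\|$ is the $1$-norm, $f(t)=2tf'(t)$ has a root $\rho\in(0,R)$, and $\bar\rho>\rho$;
\item[{\bf h2)}] $\|\cdot\|$ is any $q$-norm, $tf'(t)-f(t)=t$ has a root $\rho'\in(0,R)$, and $\bar\rho>\rho'$.
\end{itemize}
Then there are an integer $n$ and an algorithm which, given $v\in\mathbb N^m$ and an integer $M>\bar\rho$, returns $F\in\mathcal P_n$ with these properties:
\begin{itemize}
\item[{\bf i)}] $\|F'(0)^{-1}F''(x)\|\leq f''(\|x\|)$ on $B(0,R)$, and hence \eqref{eq:maj} holds;
\item[{\bf ii)}] if $H(v)=\infty$, then a Newton sequence starting in $B[0,\bar\rho]$ is unbounded, and hence $\Rad(F,\vartheta)\leq\bar\rho$ for all $\vartheta\in[0,1)$;
\item[{\bf iii)}] if $H(v)<\infty$, then for all $\vartheta\in[0,1)$ every sequence \eqref{eq:it}--\eqref{eq:res} with $P_k=I$ and $x_0\in B[0,M]$ is well defined and converges to $0$, and hence $\Rad(F,\vartheta)\geq M$.
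\end{itemize}
\end{theorem}
The dimension $n$ depends neither on $v$ nor on $M$. This has the following consequence.
\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{th:main}, fix $\vartheta\in[0,1)$ and an integer $M>\bar\rho$. Consider algorithms that stop on every $F\in\mathcal P_n$ satisfying \eqref{eq:maj}.
\begin{itemize}
\item[{\bf i)}] None of them distinguishes $\Rad(F,\vartheta)\leq\bar\rho$ from $\Rad(F,\vartheta)\geq M$.
\item[{\bf ii)}] If one of them always returns a rational number $\sigma(F)\leq\Rad(F,\vartheta)$, then some such $F$ has $\sigma(F)\leq\bar\rho$ and $\Rad(F,\vartheta)\geq M$.
\item[{\bf iii)}] None of them approximates $\Rad(F,\vartheta)$ within a constant factor.
\end{itemize}
\end{corollary}
\begin{proof}
Item {\bf i} follows from Theorem~\ref{th:main} and Lemma~\ref{lem:minsky}. If {\bf ii} failed, the test $\sigma(F)>\bar\rho$ would contradict {\bf i}; here we may first decrease $\bar\rho$ to a rational number. An approximation within a factor $\gamma_0$ contradicts {\bf i} for $M>\gamma_0^2\bar\rho$.
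\end{proof}
\begin{remark}
Under {\bf h1} the number $\rho$ equals $\rho(0)$ in \eqref{eq:rho}, and $\rho(\vartheta)\to\rho$ as $\vartheta\to0$. By \cite[Theorem 4]{FG}, item {\bf ii} of Theorem~\ref{th:main} is impossible for $\bar\rho<\rho$. So the threshold in {\bf h1} cannot be lowered.
\end{remark}
The system $F$ has three parts. A triangular system carries one point of norm $\bar\rho$ to a distant point $y^*$. An orbit that passes near $y^*$ loads the input $v$ into a pair of registers, on which the Newton iteration runs the machine. One more equation makes $\cond(F')$ large.

From now on the hypotheses of Theorem~\ref{th:main} are in force. Decreasing $\bar\rho$ if necessary, we assume that it is rational and less than $R$. We fix an integer $R_1\geq2R$.

\subsection{The majorant function and a triangular system}\label{sec:maj}
Under {\bf h1} we have $\sum(2j-1)f_j\bar\rho^{\,j}>\bar\rho$. So there are $\varepsilon\in(0,1)$ and a polynomial $\varphi(t)=\sum_{j\geq2}\varphi_jt^j$, with rational coefficients $0\leq\varphi_j\leq(1-\varepsilon)f_j$, such that
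$\bar\rho\varphi'(\bar\rho)-\varphi(\bar\rho)>\bar\rho\,(1-\varphi'(\bar\rho))$. For a large enough integer $\ell$, the polynomial
$$
\psi(t):=(t\varphi'(t)-\varphi(t))\sum_{i=0}^{\ell-1}\varphi'(t)^i
$$
then satisfies $\psi(\bar\rho)>\bar\rho$. Under {\bf h2} we have $\sum(j-1)f_j\bar\rho^{\,j}>\bar\rho$, and we choose $\varepsilon$ and $\varphi$ so that $\psi(\bar\rho)>\bar\rho$ with $\ell=1$.

Since $\psi(t)/t$ is increasing, the numbers $t_0=\bar\rho$, $t_{i+1}=\psi(t_i)$ grow at least geometrically. Fix $J\geq1$ such that
$$
t_J\geq7\ell NR_1,\qquad\text{where } N:=\ell(J+1).
$$
Split $y\in\R^N$ into blocks $y^0,\dots,y^J\in\R^\ell$, and let $s_i=s_i(y)$ be the sum of the entries of $y^i$. Let $\Sigma$ be the shift of $\R^\ell$, that is, $\Sigma e_i=e_{i+1}$ and $\Sigma e_\ell=0$. Define $G:\R^N\to\R^N$ blockwise by
$$
G^0(y)=y^0,\qquad G^{i+1}(y)=y^{i+1}-\varphi'(s_i)\Sigma y^{i+1}+\varphi(s_i)e_1,\qquad 0\leq i<J.
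$$
\begin{proposition}\label{pr:G}
We have $G(0)=0$ and $G'(0)=I$. Moreover:
\begin{itemize}
\item[{\bf i)}] $G'(y)$ is lower triangular with unit diagonal, and $N$ Newton steps for $G$ lead from any point to $0$;
\item[{\bf ii)}] $\|G^{(j)}(0)\|/j!\leq\varphi_j$ for all $j\geq2$;
\item[{\bf iii)}] $J$ Newton steps lead from $\bar\rho e_1$ to a rational point $y^*$ with $s_J(y^*)=t_J$ and $|y^*|\geq7NR_1$, and the next iterate is $0$.
\end{itemize}
\end{proposition}
\begin{proof}
Each coordinate of $G$ is the corresponding variable plus a polynomial in the preceding variables that vanishes to second order at $0$. So, if the first $k-1$ coordinates of an iterate vanish, then the first $k$ coordinates of the next one vanish. This proves {\bf i}.

In the $1$-norm, a multilinear map attains its norm on a tuple of basis vectors. The map $G^{(j)}(0)/j!$ can be non-zero on such a tuple in two cases only. If all $j$ vectors lie in block $i$, the value is $\varphi_je_1$, placed in block $i+1$. If one vector $e$ lies in block $i+1$ and the others in block $i$, the value is $-\varphi_j\Sigma e$. This proves {\bf ii} under {\bf h1}. Under {\bf h2} we have $\Sigma=0$, and $G^{(j)}(0)/j!$ is $\varphi_j$ times a shifted coordinatewise product, which has norm at most $1$ in every $q$-norm.

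The Newton iterate $y_+$ of $y$, with block sums $s_i^+$, is given by $y^0_+=0$ and
$$
(I-\varphi'(s_i)\Sigma)y_+^{i+1}=\varphi''(s_i)(s_i^+-s_i)\Sigma y^{i+1}-[\varphi(s_i)+\varphi'(s_i)(s_i^+-s_i)]e_1 .
$$
Suppose that $y$ is supported in block $k$ and $s_k=t_k$. The right-hand side vanishes for $i<k$, by induction on $i$, and for $i>k$, because $s_i=0$ and $y^{i+1}=0$. For $i=k<J$ it equals $(t_k\varphi'(t_k)-\varphi(t_k))e_1$. Thus $y_+$ is supported in block $k+1$ and has sum $\psi(t_k)$ if $k<J$, while $y_+=0$ if $k=J$. Since $|y^*|\geq t_J/\ell$, item {\bf iii} follows.
\end{proof}
Everything chosen so far is fixed once and for all. Now let $v$ and $M$ be given.
\begin{proposition}\label{pr:y}
One can compute integers $Y\geq |y^*|+1$ and $\kappa_0\geq1$ with the following property. Let $\{y_k\}$ be a finite or infinite sequence such that
$$
|y_0|\leq M,\qquad G'(y_k)(y_{k+1}-y_k)=-G(y_k)+r^y_k,\qquad |r_k^y|\leq1/\kappa_0 .
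$$
Then $|y_k|\leq Y$ for all $k$, and
\begin{equation}\label{eq:y}
|y_k|\leq\kappa_0\max_{k-N\leq i<k}|r_i^y|\leq 1,\qquad k\geq N.
\end{equation}
At most one term lies in $U:=\{y:|y-y^*|\leq1/\kappa_0\}$, and its index is less than $N$.
\end{proposition}
\begin{proof}
Since $\det G'\equiv1$, there are polynomial maps $\Psi_k$ with $y_{i+k}=\Psi_k(y_i;r_i^y,\dots,r^y_{i+k-1})$. By Proposition~\ref{pr:G}, $\Psi_N(y;0)=0$ for all $y$, and $\Psi_k(y^*;0)=0$ for $k\geq1$. Let $Y\geq\max\{M,|y^*|+1\}$ bound $\Psi_1,\dots,\Psi_N$ for $|y|\leq M$, $|r|\leq1$. Let $\kappa_0\geq1$ be a Lipschitz constant of these maps, in the maximum norm, for $|y|\leq Y$, $|r|\leq1$. Induction on $k$ gives $|y_k|\leq Y$ and \eqref{eq:y}. If $y_i\in U$, then $|y_{i+k}|\leq1$ for $1\leq k\leq N$, and by \eqref{eq:y} for all larger $k$ too. Points with $|y|\leq1$ are not in $U$.
\end{proof}
To detect the visit to $U$ we use a polynomial that peaks at $y^*$.
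\begin{proposition}\label{pr:gate}
One can compute an integer $\Delta$ and a rational $\alpha\in(0,1)$ such that
$\Gamma(y):=1-\Delta^{-1}(y-y^*)^{\mathsf T}(y-y^*)$
satisfies $|\Gamma(y)|\leq1$ for real $y$ with $|y|\leq Y$, and $|\Gamma(y)|\leq\alpha$ both for real $y\notin U$ with $|y|\leq Y$ and for complex $y$ with $|y|\leq3R_1$.
\end{proposition}
\begin{proof}
Put $\omega=(y-y^*)^{\mathsf T}(y-y^*)$. In the real cases $0\leq\omega\leq4NY^2$, and $\omega\geq\kappa_0^{-2}$ outside $U$. In the complex case $|\omega|\leq4NY^2$ and $\operatorname{Re}\omega\geq(7N-3)^2R_1^2-9NR_1^2\geq1$. Take $\Delta=(4NY^2)^2$. Then $0\leq\Gamma\leq1$ in the real cases, with $\Gamma\leq1-1/(\kappa_0^2\Delta)$ outside $U$, and $|\Gamma|^2\leq1-1/\Delta$ in the complex case.
\end{proof}
For a large integer $L$, to be chosen below, define
$$
\beta(y):=(s_J(y)/t_J)^{5^N+1}\,\Gamma(y)^{L^2},\qquad \lambda(y,y'):=\beta(y)+\beta'(y)(y'-y).
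$$
Since $\Gamma(y^*)=1$ and $\Gamma'(y^*)=0$, we have $\lambda(y^*,0)=-5^N$. The product rule gives a computable $\kappa_2$, independent of $L$, such that
\begin{equation}\label{eq:lam}
|\lambda(y,y')|\leq\kappa_2L^2\,|\Gamma(y)|^{L^2-1}(|y|/Y)^{5^N}\leq\kappa_2L^2,\qquad |y|,|y'|\leq Y.
\end{equation}

\subsection{The machine as a rational map}\label{sec:mach}
Let $d=m+3$ and write points of $\R^d$ as $\xi=(a,T,z_1,\dots,z_m,c)$. A bar over a vector or a matrix deletes its last component or row, so that $\bar\xi=(a,T,z)$. Counter $i$ is stored as $\log|z_i|/\log|T|$, and $a$ records whether the computation is still running. The coordinate $c$ serves only to enlarge the condition number. Put
$$
\chi=\frac{a^{20}}{1+a^{20}},\qquad \pi_i=\frac{z_i^{40}}{1+T^{20}+z_i^{40}},\qquad
\mu_i=\sum_{\mathcal I}\ \prod_{j\in \mathcal I}\pi_j\prod_{j\notin \mathcal I}(1-\pi_j)\ \frac{T^{20+2\delta_i(\mathcal I)}}{1+T^{20}},
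$$
$$
\bar\Phi(\xi):=\chi\cdot\big(4(1-\pi_m),\,T^2,\,z_1^2\mu_1,\dots,z_m^2\mu_m\big),
$$
$$
D(\xi):=(1+a^{20})(1+T^{20})(1+c^{20})\prod_{i=1}^m(1+T^{20}+z_i^{40}).
$$
Let $g$ be the largest degree among the polynomials $D$ and $D\bar\Phi$, let $p:=g+50$, and set
$$
\Phi(\xi):=\Big(\bar\Phi(\xi),\ a^{2p}+T^{2p}+\sum_{i=1}^m z_i^{2p}\Big).
$$
The weights in $\mu_i$ are non-negative and add up to $1$, so $0\leq\mu_i\leq\max\{1,T^2\}$ and
\begin{equation}\label{eq:Phi}
|\bar\Phi(\xi)|\leq4\min\{1,a^{20}\}\max\{1,|\bar\xi|\}^4 .
\end{equation}
The input is encoded by
$$
\xi^*:=(4,\,2^L,\,2^{Lv_1},\dots,2^{Lv_m},\,0),\qquad\text{and we put } X_*:=2^{L(|v|+2)}.
$$
A sequence $\{\xi_k\}_{k\geq0}$ in $\R^d$ is called a \emph{run with amplitude $\lambda$} if $|\lambda|\leq\kappa_2L^2$ and
$$
|\bar\xi_0-\lambda\bar\xi^*|\leq\tfrac1{100},\qquad |\bar\xi_{k+1}-\bar\Phi(\xi_k)|\leq X_k^{-7},\qquad\text{where } X_k:=\max\{X_*,|\bar\xi_k|\}.
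$$
Small and intermediate amplitudes must be allowed, because the starting point of the method ranges over a connected set.
\begin{lemma}\label{lem:run}
For all $L$ beyond a threshold computable from $v$ and $\kappa_2$, every run has the following properties:
\begin{itemize}
\item[{\bf i)}] if $|\lambda|\geq1/2$, then $\log|T_k|\geq(3/2)^kL/2$ for all integers $0\leq k\leq H(v)$;
\item[{\bf ii)}] if $H(v)<\infty$, then $|\bar\xi_k|\leq1/X_*$ for all large $k$, whatever the amplitude.
\end{itemize}
\end{lemma}
\begin{proof}
Call $k$ \emph{live} if $|a_0|,\dots,|a_k|>1/4$. Write $\tau_k=\log|T_k|$ and $\zeta_{i,k}=\log|z_{i,k}|/\tau_k$. We claim that
\begin{equation}\label{eq:live}
\tau_k\geq(3/2)^kL/2,\qquad|\zeta_{i,k}-v_i^k|\leq1/4,\qquad\text{for all live $k$ and all $i$.}
\end{equation}
If $0$ is live, then $|\lambda|\geq6/100$, so $|T_0|/2^L$ and $|z_{i,0}|/2^{Lv_i}$ lie in $[1/20,\kappa_2L^2+1]$. For large $L$ this gives $\tau_0\geq L/2$ and $|\zeta_{i,0}-v_i|\leq1/8$.

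Suppose that $k$ is live and that \eqref{eq:live} holds up to $k$. Put $T=T_k$ and $\delta_i=v_i^{k+1}-v_i^k$. At $\xi_k$ we have
\begin{equation}\label{eq:test}
\pi_i\leq|T|^{-10}\ \text{ if }v_i^k=0,\qquad 1-\pi_i\leq2|T|^{-10}\ \text{ if }v_i^k\geq1 .
\end{equation}
So the sets $\mathcal I\neq\{j:v_j^k\geq1\}$ have total weight at most $2m|T|^{-10}$ in $\mu_i$, and they contribute at most $2m|T|^{-6}$ to $\mu_i/T^{2\delta_i}$. Hence $\mu_i/T^{2\delta_i}\in[1/2,2]$ for large $L$. Also $2^{-41}\leq\chi\leq1$ and $\zeta_{i,k}+\delta_i\geq-1/4$. Therefore $\chi T^2$ and $\chi z_{i,k}^2\mu_i$ are at least $2^{-42}|T|^{-1/2}$, and a perturbation of size $X_k^{-7}\leq|T|^{-7}$ changes them by a factor in $[1/2,2]$. Taking logarithms,
$$
|\tau_{k+1}-2\tau_k|\leq30,\qquad\big|\log|z_{i,k+1}|-2\tau_k(\zeta_{i,k}+\delta_i)\big|\leq30 .
$$
It follows that $\tau_{k+1}\geq3\tau_k/2$ and, since $|\zeta_{i,k}+\delta_i|\leq|v|+k+2$, that
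$$
|\zeta_{i,k+1}-\zeta_{i,k}-\delta_i|\leq30(|v|+k+3)/\tau_{k+1}.
$$
Summed over $k$, these errors are at most $120(|v|+5)/L\leq1/8$. This proves \eqref{eq:live}.

If $|\lambda|\geq1/2$, then $|a_0|\geq1$. If $k<H(v)$ is live and $|a_k|\geq1$, then \eqref{eq:test} gives $|a_{k+1}|\geq2(1-|T_k|^{-10})-X_k^{-7}\geq1$. So every $k\leq H(v)$ is live, and {\bf i} follows.

Let $H(v)<\infty$. If $k=H(v)$ is live, then \eqref{eq:test} gives $|a_{k+1}|\leq8|T_k|^{-10}+X_k^{-7}\leq1/4$. So in any case $|a_{k_0}|\leq1/4$ for some $k_0$. By \eqref{eq:Phi} and induction, for $k\geq k_0$,
$$
|a_{k+1}|\leq4a_k^{20}+X_k^{-7}\leq\max\{|a_k|,1/X_k\}^6\leq 1/4,\qquad X_{k+1}\leq X_k^5 .
$$
If $|a_k|>1/X_k$ for all $k\geq k_0$, we would get $1<|a_{k_0+i}|X_{k_0+i}\leq4^{-6^i}X_{k_0}^{5^i}\to0$. Hence $|a_k|\leq1/X_k$ for some $k$. Then \eqref{eq:Phi} gives $|\bar\xi_{k+1}|\leq4X_k^{-16}+X_k^{-7}\leq1/X_*$. In particular $|a_{k+1}|\leq1/X_{k+1}$, and {\bf ii} follows by induction.
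\end{proof}

\subsection{Relationship of the machine with the inexact Newton iteration}\label{sec:rel}
The polynomials $D$ and $Q:=D\Phi$ have non-negative coefficients and contain only even powers of each variable. Both $D-1$ and $Q$ vanish to order at least $20$ at the origin. Let $Q_j$ be the homogeneous part of $Q$ of degree $j$, and put $C:=-\sum_jQ_j/(j-1)$. By Euler's identity,
\begin{equation}\label{eq:euler}
C(\xi)-C'(\xi)\xi=D(\xi)\Phi(\xi),\qquad 0\leq D'(\xi)\xi\leq gD(\xi).
\end{equation}
In each monomial of $D$ and $C$ the exponent of $c$ is $0$ or $20$, and $D\geq1+c^{20}$. Consequently, for $X\geq\max\{1,|\bar\xi|\}$,
\begin{equation}\label{eq:bounds}
\frac{|C(\xi)|}{D(\xi)}\leq|\Phi(\xi)|\leq dX^{2p},\quad
\frac{|D'(\xi)|+|\bar C'(\xi)|}{D(\xi)}=O(X^g),\quad\frac{|C'(\xi)|}{D(\xi)}=O(X^{2p+g}).
\end{equation}
Here and in the next lemma, implied constants depend only on the machine. Define
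$$
\cE(\xi,\eta):=\big(D(\eta)\xi-C(\eta),\ D(\xi)\eta-C(\xi)\big),\qquad \xi,\eta\in\R^d.
$$
Exchanging the two arguments exchanges the two components. We have
$$
\cE'(\xi,\eta)=\begin{pmatrix}D(\eta)I&-W_1\\-W_2&D(\xi)I\end{pmatrix},\qquad
\begin{array}{l}W_1=C'(\eta)-\xi D'(\eta),\\ W_2=C'(\xi)-\eta D'(\xi).\end{array}
$$
Consider a step from $(\xi,\eta)$ to $(\eta_+,\xi_+)$, in this order, with residual $(h_1,h_2)$:
$$
\cE(\xi,\eta)+\cE'(\xi,\eta)(\eta_+-\xi,\ \xi_+-\eta)=(h_1,h_2).
$$
By \eqref{eq:euler}, this is equivalent to
\begin{align}
D(\eta)\eta_+&=h_1+C(\eta)+W_1(\xi_+-\eta),\label{eq:s1}\\
\xi_+&=\Phi(\xi)+h_2/D(\xi)+e,\qquad e:=\big[(D'(\xi)\xi)\,\eta+W_2\eta_+\big]/D(\xi).\label{eq:s2}
\end{align}
In particular, an exact Newton step sends $(\xi,0)$ to $(0,\Phi(\xi))$. The next lemma shows that this behaviour is stable. We say that $(\xi,\eta)$ is \emph{$V$-separated} if
$$
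|\bar\xi|\leq V^5,\qquad|\xi|\leq V^{3p},\qquad|\eta|\leq V^{-p}.
$$
\begin{lemma}\label{lem:step}
There is an integer $\kappa_1\geq g$, depending only on the machine, with the following property. Let $V\geq X_*\geq\kappa_1$, let $(\xi,\eta)$ be $V$-separated and put $X=\max\{X_*,|\bar\xi|\}$. Then $D(\eta)\leq2$ and $\cE'(\xi,\eta)$ is invertible. Moreover, for $|h_1|\leq X^{-p}/4$ and $|h_2|\leq X$:
\begin{itemize}
\item[{\bf i)}] $(\xi_+,\eta_+)$ is $X$-separated and $|\eta_+|\leq2|h_1|+|\eta|/2$;
\item[{\bf ii)}] $|\bar e|\leq X^{-8}$ and $|e|\leq g|\eta|+\kappa_1\max\{1,|\bar\xi|\}^{2p+g}|\eta_+|$;
\item[{\bf iii)}] if $X>X_*$, then $|\cE'(\xi,\eta)|\geq D(\xi)X^{2p-1}/4$ and $|\cE'(\xi,\eta)^{-1}|\geq X^{2p-1}/12$.
\end{itemize}
\end{lemma}
\begin{proof}
We take $\kappa_1$ large enough to absorb the implied constants. Since $X\leq V^5$, we have $|\eta|\leq X^{-p/5}\leq X^{-10}$, and so $D(\eta)\leq2$. The order of vanishing of $C$ and $D-1$ gives
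$$
|C(\eta)|+|W_1|=O(|\eta|^{19}V^{3p})=O(|\eta|V^{-15p})=O(|\eta|X^{-3p}).
$$
By \eqref{eq:bounds}, $|W_2|/D(\xi)=O(X^{3p})$. Hence $|W_1||W_2|/D(\xi)\leq1/2$. So the Schur complement $D(\eta)I-W_1W_2/D(\xi)$ is invertible, and so is $\cE'(\xi,\eta)$.

By \eqref{eq:s2}, $\xi_+=W_2\eta_+/D(\xi)+O(X^{2p})$. Substituting into \eqref{eq:s1} and using $D(\eta)\geq1$, we get
$$
|\eta_+|\leq2|h_1|+O(|\eta|X^{-p}).
$$
This gives $|\eta_+|\leq X^{-p}$ and $|\eta_+|\leq2|h_1|+|\eta|/2$. The second bound in {\bf ii} follows from \eqref{eq:euler} and \eqref{eq:bounds}, which also give $|\bar e|\leq gX^{-10}+O(X^{g-p})\leq X^{-8}$. Then $|\bar\xi_+|\leq4X^4+X+1\leq X^5$ and $|\xi_+|=O(X^{2p})\leq X^{3p}$. This proves {\bf i} and {\bf ii}.

For {\bf iii}, choose $i<d$ such that the $i$-th coordinate $\xi^{(i)}$ has modulus $X$. All monomials of the last component of $Q$ are non-negative. Those coming from $D\cdot(\xi^{(i)})^{2p}$ have degree at least $2p$ in $\xi^{(i)}$ and total degree at most $3p$. So the last component $C_d$ of $C$ satisfies $-\xi^{(i)}\partial_iC_d(\xi)\geq D(\xi)X^{2p}/2$. Since $|\eta D'(\xi)|=O(X^gD(\xi))$, we obtain $|W_2e_i|\geq D(\xi)X^{2p-1}/4$, which gives the first bound. Finally, $\cE'(\xi,\eta)$ maps $(e_i,W_2e_i/D(\xi))$ to $(D(\eta)e_i-W_1W_2e_i/D(\xi),0)$, whose maximum norm is at most $3$. This gives the second bound.
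\end{proof}

We can now define the operator. Let $n=N+2d+1$ and $A=MX_*^p$, and write points of $\R^n$ as $x=(y,Au,Aw,b)$ with $u,w\in\R^d$ and $b\in\R$. For a positive integer $Z$, put
\begin{equation}\label{eq:F}
F(x):=\Big(G(y),\ A\big[\cE(u,w)-(\beta(y)\xi^*,0)\big],\ b/Z\Big).
\end{equation}
The matrix $F'(x)$ is block lower triangular, with diagonal blocks $G'(y)$, $\cE'(u,w)$ and $1/Z$. Thus $F\in\mathcal P_n$, $F'(0)=\operatorname{diag}(1,\dots,1,1/Z)$, and
$$
F'(0)^{-1}F(x)=(G(y),Au,Aw,b)+E(x),
$$
where $E$ does not depend on $Z$. For complex $x$ with $|x|\leq3R_1$, Proposition~\ref{pr:gate} bounds $\|E(x)\|_1$ by a computable constant, independent of $L$, times $A^{-19}+AX_*\alpha^{L^2}$.

The quantities $X_*$, $A$ and $|\xi^*|$ grow exponentially in $L$, while $\alpha^{L^2}$ decays faster than any exponential; also $|\xi^*|\leq 2^{-L}X_*$ for $L\geq2$. So we can compute an $L$ for which Lemma~\ref{lem:run} applies and
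\begin{gather}
2^{L/2}\geq\kappa_1+20n,\qquad\kappa_2L^2|\xi^*|\leq X_*/2,\qquad\kappa_2L^2\alpha^{L^2-1}|\xi^*|\leq X_*^{-p5^N}/8,\label{eq:L1}\\
\|E(x)\|_1\leq\varepsilon f_2/8\quad\text{for all }x\in\mathbb C^n\text{ with }|x|\leq3R_1.\label{eq:L2}
\end{gather}
We fix this $L$. Only $Z$ remains to be chosen.
\begin{lemma}\label{lem:cond}
One can compute $\Lambda$, independent of $Z$, with the following property. Let $|y|\leq Y$ and $|b|\leq MZ$, and suppose that $(\xi,\eta)$, equal to $(u,w)$ or to $(w,u)$, is $V$-separated for some $V\geq X_*$. Then $F'(x)$ is invertible and, with $X=\max\{X_*,|\bar\xi|\}$,
$$
\cond(F'(x))\geq Z,\qquad\|F(x)\|/\cond(F'(x))\leq\Lambda Z^{-1/4}X^{-p}.
$$
\end{lemma}
\begin{proof}
The diagonal blocks of $F'(x)$ are invertible, and their inverses are the diagonal blocks of $F'(x)^{-1}$. Hence $\|F'(x)\|\geq D(\xi)\geq1$ and $\|F'(x)^{-1}\|\geq Z$. By \eqref{eq:bounds} and $|\xi|\leq XD(\xi)$, we have $\|F(x)\|\leq\Lambda_0D(\xi)X^{2p}$ with a computable $\Lambda_0$ independent of $Z$. If $X=X_*$, the quotient in the statement is at most $\Lambda_0X_*^{2p}/Z$. If $X>X_*$, item {\bf iii} of Lemma~\ref{lem:step} bounds it by
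$$
\frac{48n^2\Lambda_0X}{\max\{Z,X^{2p-1}\}}\leq48n^2\Lambda_0Z^{-1/4}X^{1-3(2p-1)/4}\leq48n^2\Lambda_0Z^{-1/4}X^{-p}.
$$
So we may take $\Lambda=\Lambda_0(48n^2+X_*^{3p})$.
\end{proof}
From now on $Z\geq(8\kappa_0\Lambda)^4$. Consider a sequence $x_k=(y_k,Au_k,Aw_k,b_k)$ generated by \eqref{eq:it}--\eqref{eq:res} with $P_k=I$, $\vartheta<1$ and $\|x_0\|\leq M$. Split $r_k=(r_k^y,r_k^u,r_k^w,r_k^b)$ and put $\lambda_k=\lambda(y_k,y_{k+1})$. Then $\{y_k\}$ obeys the recursion of Proposition~\ref{pr:y}, $b_{k+1}=Zr_k^b$, and
\begin{equation}\label{eq:mid}
\cE(u_k,w_k)+\cE'(u_k,w_k)(u_{k+1}-u_k,\,w_{k+1}-w_k)=(\lambda_k\xi^*+r_k^u/A,\ r_k^w/A).
\end{equation}
Let $j$ be the first index such that $y_j\in U$ or $j=N$. For $k\geq j$ put $(\xi_k,\eta_k)=(w_k,u_k)$ if $k-j$ is even, and $(\xi_k,\eta_k)=(u_k,w_k)$ if it is odd. Put $X_k=X_*$ for $k\leq j$ and $X_k=\max\{X_*,|\bar\xi_k|\}$ for $k>j$.
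\begin{lemma}\label{lem:orbit}
The sequence $\{x_k\}$ is well defined and $\|r_k\|\leq X_k^{-p}/(8\kappa_0)$ for all $k$. Every step with $k\geq j$ satisfies the hypotheses of Lemma~\ref{lem:step} with $(\xi,\eta)=(\xi_k,\eta_k)$. The sequence $\xi_{j+1},\xi_{j+2},\dots$ is a run with amplitude $\lambda_j/D(w_j)$, and $1\leq D(w_j)\leq2$.
\end{lemma}
\begin{proof}
We prove by induction on $k$ that:
\begin{itemize}
\item $\|r_i\|\leq X_i^{-p}/(8\kappa_0)$ and $X_{i+1}\leq X_i^5$ for $i<k$;
\item if $k\leq j$, then $|u_k|,|w_k|\leq X_*^{-p}$, so this pair is $X_*$-separated in either order;
\item if $k>j$, then $(\xi_k,\eta_k)$ is $X_{k-1}$-separated.
\end{itemize}
For $k=0$ this follows from $A=MX_*^p$. Assume it for $k$. Then $|y_k|\leq Y$ by Proposition~\ref{pr:y}, and $|b_k|\leq MZ$. By Lemma~\ref{lem:cond}, $F'(x_k)$ is invertible, and \eqref{eq:res} gives
$$
\|r_k\|\leq\|F(x_k)\|/\cond(F'(x_k))\leq X_k^{-p}/(8\kappa_0).
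$$
Hence $|y_{k+1}|\leq Y$ as well.

Suppose that $k\neq j$. Then $y_k\notin U$ by Proposition~\ref{pr:y}, so \eqref{eq:lam} and \eqref{eq:L1} give
\begin{equation}\label{eq:tail}
|\lambda_k\xi^*|\leq\tfrac18\big(|y_k|/(YX_*^p)\big)^{5^N}.
\end{equation}
If $k<N$, then $X_k\leq X_*^{5^N}$. If $k\geq N$, then \eqref{eq:y} gives $|y_k|\leq\max_{k-N\leq i<k}X_i^{-p}\leq X_k^{-p/5^N}$. In both cases $|\lambda_k\xi^*|\leq X_k^{-p}/8$, so both components of the right-hand side of \eqref{eq:mid} are at most $X_k^{-p}/4$. For $k<j$ we apply Lemma~\ref{lem:step} to the pair in both orders and obtain $|u_{k+1}|,|w_{k+1}|\leq X_*^{-p}$. For $k>j$ we apply it to $(\xi_k,\eta_k)$. We find that $(\xi_{k+1},\eta_{k+1})$ is $X_k$-separated, whence $X_{k+1}\leq X_k^5$, and that
$$
|\bar\xi_{k+1}-\bar\Phi(\xi_k)|\leq X_k^{-p}/4+X_k^{-8}\leq X_k^{-7}.
$$

Suppose now that $k=j$. We apply Lemma~\ref{lem:step} to $(w_j,u_j)$ with $h_1=r_j^w/A$ and $h_2=\lambda_j\xi^*+r_j^u/A$; note that $|h_2|\leq X_*$ by \eqref{eq:lam} and \eqref{eq:L1}. Then $(\xi_{j+1},\eta_{j+1})$ is $X_*$-separated, and
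$$
|\bar\xi_{j+1}-\lambda_j\bar\xi^*/D(w_j)|\leq|\bar\Phi(w_j)|+|r^u_j|+X_*^{-8}\leq1/100 .
$$
The bound $D(w_j)\leq2$ comes from Lemma~\ref{lem:step} applied to $(u_j,w_j)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
We show that the operator \eqref{eq:F} has the three properties. By Proposition~\ref{pr:G}, Lemma~\ref{lem:cauchy} and \eqref{eq:L2},
\begin{equation}\label{eq:coef}
\|F'(0)^{-1}F^{(i)}(0)\|/i!\leq(1-\varepsilon)f_i+\varepsilon f_2R_1^{2-i}/8,\qquad i\geq2 .
\end{equation}
Let $\|x\|<R\leq R_1/2$. Since $\sum_{i\geq2}i(i-1)2^{2-i}=16$, the Taylor expansion of $F''$ gives
$$
\|F'(0)^{-1}F''(x)\|\leq(1-\varepsilon)f''(\|x\|)+2\varepsilon f_2\leq f''(\|x\|).
$$
Integration from $\tau x$ to $x$ yields \eqref{eq:maj}. This proves {\bf i}.

Next apply Newton's method from $x_0=\bar\rho e_1$, which has norm $\bar\rho$. By Proposition~\ref{pr:G}, $y_J=y^*$ and $y_{J+1}=0$. So $j=J$ and $\lambda_j=-5^N$, and the run in Lemma~\ref{lem:orbit} has an amplitude of modulus at least $1/2$. If $H(v)=\infty$, item {\bf i} of Lemma~\ref{lem:run} shows that this run is unbounded. This proves {\bf ii}.

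Finally, let $H(v)<\infty$ and take any sequence as in {\bf iii}. By Lemmas~\ref{lem:orbit} and~\ref{lem:run}, it is well defined and, for all large $k$,
$$
|\bar\xi_k|\leq1/X_*,\qquad|\xi_k|\leq X_*^{3p},\qquad|\eta_k|\leq1,\qquad|y_k|\leq1,\qquad|b_k/Z|\leq1 .
$$
For such $k$ we have $|\Phi(\xi_k)|\leq d|\bar\xi_k|^{20}\leq|\xi_k|/2$. By \eqref{eq:tail}, both components of the right-hand side of \eqref{eq:mid} are at most $\epsilon_k:=|y_k|+\|r_k\|$. So Lemma~\ref{lem:step} gives
$$
|\eta_{k+1}|\leq|\eta_k|/2+2\epsilon_k,\qquad|\xi_{k+1}|\leq|\xi_k|/2+\epsilon_k+g|\eta_k|+\kappa_1|\eta_{k+1}|.
$$
Put $\varrho=\limsup\|r_k\|\leq1$. These inequalities, \eqref{eq:y} and $b_{k+1}=Zr^b_k$ imply
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}|(y_k,u_k,w_k,b_k/Z)|\leq36\kappa_0\kappa_1\varrho .
\end{equation}
As a function of $(y,u,w,b/Z)$, the operator $F$ is a polynomial that vanishes at $0$ and does not involve $Z$. Using its Lipschitz constant on the cube of radius $X_*^{3p}$, we get $\limsup\|F(x_k)\|\leq\Lambda'\varrho$, with a computable $\Lambda'$ that depends neither on $Z$ nor on the sequence. Since $\cond(F'(x_k))\geq Z$, condition \eqref{eq:res} gives $\varrho\leq\Lambda'\varrho/Z$.

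We now fix an integer $Z>\max\{\Lambda',(8\kappa_0\Lambda)^4\}$. Then $\varrho=0$, and \eqref{eq:limsup} gives $x_k\to0$. This proves {\bf iii}. The data $\varphi,\ell,J,\kappa_1$ are fixed, and $Y,\kappa_0,\Delta,\alpha,\kappa_2,L,Z$ are computed in this order from $v$ and $M$ without running the machine. So $F$ is produced by an algorithm.
\end{proof}

\section{Special cases}\label{sec:sp}
We specialize Theorem~\ref{th:main} to the Lipschitz condition and to Smale's condition. Then we examine the same systems under the affine invariant residual control.

\subsection{Result for the affine invariant Lipschitz condition}
Under the condition
\begin{equation}\label{eq:lip}
\|F'(0)^{-1}[F'(x)-F'(x')]\|\leq K\|x-x'\|,\qquad x,x'\in B(0,R),
\end{equation}
with $R>2/K$, Theorem 5 of \cite{FG} gives $\Rad(F,\vartheta)\geq2(1-\vartheta)/(K(3-\vartheta))$.
\begin{theorem}\label{th:lip}
Let $K>0$ and $2/K<R<\infty$. Let $\bar\rho>2/(3K)$ for the $1$-norm, or $\bar\rho>2/K$ for any other $q$-norm. There is an $n$ such that, for every $\vartheta\in[0,1)$ and every integer $M>\bar\rho$, no algorithm distinguishes $\Rad(F,\vartheta)\leq\bar\rho$ from $\Rad(F,\vartheta)\geq M$ among the $F\in\mathcal P_n$ satisfying \eqref{eq:lip}.
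\end{theorem}
\begin{proof}
For $f(t)=Kt^2/2-t$ we have $\rho=2/(3K)$ and $\rho'=2/K$. Item {\bf i} of Theorem~\ref{th:main} gives \eqref{eq:lip}. Items {\bf ii} and {\bf iii}, with Lemma~\ref{lem:minsky}, give the conclusion.
\end{proof}

\subsection{Result under Smale's condition}
Smale's condition bounds all the Taylor coefficients at the solution:
\begin{equation}\label{eq:smale}
\sup_{i\geq2}\|F'(0)^{-1}F^{(i)}(0)/i!\|^{1/(i-1)}\leq\gamma .
\end{equation}
For vanishing residuals, Theorem 15 of \cite{FG} gives the radius $(5-\sqrt{17})/(4\gamma)$.
\begin{theorem}\label{th:smale}
Let $\gamma>0$. Let $\bar\rho>(5-\sqrt{17})/(4\gamma)$ for the $1$-norm, or $\bar\rho>(3-\sqrt5)/(2\gamma)$ for any other $q$-norm. Then the conclusion of Theorem~\ref{th:lip} holds with \eqref{eq:smale} in place of \eqref{eq:lip}.
\end{theorem}
\begin{proof}
Take $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$, so that $f_i=\gamma^{i-1}$. With $s=\gamma t$, the equations in {\bf h1} and {\bf h2} become $2s^2-5s+1=0$ and $s=(1-s)^2$, which give the two constants. Since $R_1\geq1/\gamma$, the right-hand side of \eqref{eq:coef} is at most $\gamma^{i-1}$. So the systems of Theorem~\ref{th:main} satisfy \eqref{eq:smale}.
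\end{proof}
\begin{remark}
The usual extremal function for $\rho(0)$ is the odd extension of $f$, which is not analytic at $0$. Taking any $v$ with $H(v)=\infty$ above shows that $(5-\sqrt{17})/4$ is the best dimension-free constant in the $1$-norm even for polynomial systems.
\end{remark}

\subsection{Result for the affine invariant residual control}
It is observed in \cite{Mo,FG} that a good scaling $P_k$ permits larger forcing terms. The choice $P_k=F'(x_k)^{-1}$ permits $\theta_k=\vartheta$. With $\mathcal N(x):=x-F'(x)^{-1}F(x)$, condition \eqref{eq:res} then reads
\begin{equation}\label{eq:aff}
\|x_{k+1}-\mathcal N(x_k)\|\leq\vartheta\|\mathcal N(x_k)-x_k\|.
\end{equation}
Outside the majorant ball, this relaxation can destroy convergence unless $\vartheta$ is extremely small.
\begin{theorem}\label{th:aff}
In the setting of Theorem~\ref{th:main}, let $H(v)<\infty$ and let $F$ be the system \eqref{eq:F}. Then $\Rad_a(F,\vartheta)\geq M$ for some $\vartheta>0$, but
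$$
\Rad_a(F,\vartheta)\leq\bar\rho\qquad\text{whenever}\quad\exp\big(-(3/2)^{H(v)}\big)\leq\vartheta<1 .
$$
Consequently, no algorithm assigns to every $F\in\mathcal P_n$ satisfying \eqref{eq:maj} a rational $\vartheta_F\in(0,1)$ such that $\Rad(F,0)\geq M$ implies $\Rad_a(F,\vartheta_F)>\bar\rho$.
\end{theorem}
\begin{proof}
By \cite[Theorem 4]{FG}, a sequence \eqref{eq:aff} with $\vartheta\leq1/2$ converges to $0$ once it enters $B(0,\rho(1/2))$. By Theorem~\ref{th:main}, the Newton sequence from any $x_0\in B[0,M]$ enters this ball after finitely many steps. The map $\mathcal N$ is continuous on the open set where $F'$ is invertible. So all sequences \eqref{eq:aff} that start near $x_0$ do the same, if $\vartheta$ is small. Compactness of $B[0,M]$ gives the first claim.

For the second, take the Newton sequence from $x_0=\bar\rho e_1$, and let $k=J+1+H(v)$ and $X=|\bar\xi_k|$. By Lemma~\ref{lem:run} and \eqref{eq:L1},
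$$
X\geq\exp\big((3/2)^{H(v)}L/2\big)\geq\kappa_1+20n,\qquad\text{so that }1/X\leq\vartheta .
$$
The components $y$ and $b$ of $x_k$ and $x_{k+1}$ vanish, as does the right-hand side of \eqref{eq:mid}. By Lemma~\ref{lem:step}, the last coordinate of $\xi_{k+1}$ is at least $X^{2p}-g-\kappa_1X^{p+g}\geq X^{2p}/2$. All other coordinates of $(\xi_{k+1},\eta_{k+1})$ have modulus at most $5X^4$. Let $x'$ be obtained from $x_{k+1}$ by replacing these other coordinates by $0$. In $x_k$, the retained coordinate belongs to $\eta_k$. Hence
$$
\|x'-x_{k+1}\|\leq5nAX^4\leq X^{-1}A(X^{2p}/2-1)\leq\vartheta\|x_{k+1}-x_k\|,
$$
and the step from $x_k$ to $x'$ satisfies \eqref{eq:aff}. At $x'$ we have $y=0$, $b=0$, $\bar\xi=0$ and $\eta=0$. So $W_1=0$, the matrix $F'(x')$ is invertible, and \eqref{eq:s1}--\eqref{eq:s2} give $\mathcal N(x')=0$. Since $\|x_0\|\leq A\leq\vartheta\|x'\|$, the step from $x'$ to $x_0$ satisfies \eqref{eq:aff} as well. Thus $x_0,\dots,x_k,x',x_0,\dots$ is an admissible periodic sequence, and $\Rad_a(F,\vartheta)\leq\bar\rho$.

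An algorithm as in the last claim would give $\vartheta_F<\exp(-(3/2)^{H(v)})$ whenever $H(v)<\infty$. This is a computable upper bound for finite halting times, contrary to Lemma~\ref{lem:minsky}.
\end{proof}

\section{Final remarks}\label{sec:fin}
In the $1$-norm, the radius of \cite{FG} for vanishing residuals marks an exact boundary. Below it, Newton's method converges for every system in the class. Immediately above it, no algorithm can tell divergence from convergence on an arbitrarily large ball. Better estimates remain possible for particular systems and for restricted classes, but no computable estimate stays within a constant factor of the true radius on all polynomial systems.

The results have the following limits. The degrees of our systems grow with $v$ and $M$, and we do not know whether the conclusions hold for bounded degree. For the Euclidean norm we reach the threshold $\rho'$, which may not be the best one. For a fixed $\vartheta>0$ we make no claim about thresholds between $\rho(\vartheta)$ and $\rho(0)$. Our systems are not gradients, so the self-concordant case of \cite{FG} is not covered. Finally, for $\vartheta>0$ the convergence in item {\bf iii} of Theorem~\ref{th:main} depends on the fact that \eqref{eq:res} forces small residuals when $F'(x_k)$ is badly conditioned. Theorem~\ref{th:aff} shows that this convergence can be lost under the affine invariant control. Whether $\Rad_a(F,\vartheta)$ can be approximated by an algorithm for a fixed $\vartheta>0$ is not settled here.

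\begin{thebibliography}{99}
\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, \emph{J. Comput. System Sci.} 62 (2001), 442--462.
\bibitem{BSS} L. Blum, M. Shub and S. Smale, On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines, \emph{Bull. Amer. Math. Soc.} 21 (1989), 1--46.
\bibitem{Br} M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, \emph{Theoret. Comput. Sci.} 138 (1995), 67--100.
\bibitem{DES} R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, \emph{SIAM J. Numer. Anal.} 19 (1982), 400--408.
\bibitem{Fe} O. P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534 (2010).
\bibitem{FG} O. P. Ferreira and M. L. N. Gon\c calves, Local convergence analysis of inexact Newton-like methods under majorant condition, arXiv:0807.3903 (2008).
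\bibitem{GCB} D. S. Gra\c ca, M. L. Campagnolo and J. Buescu, Computability with polynomial differential equations, \emph{Adv. in Appl. Math.} 40 (2008), 330--349.
\bibitem{GZ} D. S. Gra\c ca and N. Zhong, An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable, arXiv:1409.1163 (2014).
\bibitem{Ko} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058 (2026).
\bibitem{Mi} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
\bibitem{Mo} B. Morini, Convergence behaviour of inexact Newton methods, \emph{Math. Comp.} 68 (1999), 1605--1613.
\bibitem{TTMS} T. Tokihiro, D. Takahashi, J. Matsukidaira and J. Satsuma, From soliton equations to integrable cellular automata through a limiting procedure, \emph{Phys. Rev. Lett.} 76 (1996), 3247--3250.
\bibitem{TW} J. F. Traub and H. Wo\'zniakowski, Convergence and complexity of Newton iteration for operator equations, \emph{J. Assoc. Comput. Mach.} 26 (1979), 250--258.
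\bibitem{Wa} X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, \emph{IMA J. Numer. Anal.} 20 (2000), 123--134.
\bibitem{Yp} T. J. Ypma, Local convergence of inexact Newton methods, \emph{SIAM J. Numer. Anal.} 21 (1984), 583--590.
\end{thebibliography}
\end{document}
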